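\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{Two Hardness Results for Nash Equilibria in Randomly Perturbed Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hardness of Randomly Perturbed Zero-Sum Games}
\institute{}
\maketitle

\begin{abstract}
We show that random errors in the payoffs of a worst-case zero-sum game can make the computation of a Nash equilibrium PPAD-hard under randomized reductions. First, we multiply each payoff of each player by an independent factor $1+\sigma\zeta$, where $\zeta$ has any fixed nonconstant distribution on $[-1,1]$. Hardness holds for every sufficiently small $\sigma$, for sparse games with payoffs in $\{0,\pm1,\pm2\}$, and already for well-supported equilibria of accuracy $\sigma/\mathrm{poly}(n)$. Accuracy $4\sigma$ takes only one linear program. Second, we prove hardness when Gaussian noise of magnitude at most $n^{-4}$ is added to every payoff, provided that the two players' errors in each cell are positively correlated. Independent symmetric additive noise also gives hardness if the game may contain a chance move. For bimatrix games, that case remains open.
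\end{abstract}

\section{Introduction}
Zero-sum games are the standard model of pure conflict between two players, with applications in security, optimization and machine learning. Much of their appeal is computational. Every finite game has a Nash equilibrium (NE) \cite{nash}, but approximating one is PPAD-complete \cite{dgp}, even for two players and inverse polynomial accuracy \cite{cdt}. A zero-sum game is solved by a single linear program.

A long line of work asks how far this tractability extends. Moulin and Vial \cite{mv} characterized the games that are strategically equivalent to zero-sum games. Kannan and Theobald \cite{kt} graded games with payoff matrices $A,B$ by the rank of $A+B$. Rank one is solvable in polynomial time \cite{adsul}, while rank three is PPAD-hard \cite{mehta}. Pi, Heyman and Gupta \cite{phg} gave a linear time test for strategic equivalence to a zero-sum game, and enlarged the solvable class by rescaling the columns of $A$ and the rows of $B$. For the remaining games they solve a nearby zero-sum game. Even without rescaling, this gives an $\eps$-well-supported Nash equilibrium ($\eps$-WSNE) with $\eps=\|A+B\|_{\max}$.

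An ordinary reason for a game to fail such a test is that it is a zero-sum game whose two payoff matrices were estimated separately, each with small random errors. Can this game still be solved exactly, or at least to an accuracy far below the size of the errors?

This is a question of smoothed analysis \cite{st}, where noise usually helps. It makes the simplex method efficient, and games with independent Gaussian payoffs are easy with high probability \cite{bvv}. Chen, Deng and Teng \cite{cdt} showed that general bimatrix games stay hard under inverse polynomial noise. Boodaghians et al.\ \cite{bbhr}, whose work is the closest to ours, extended this to noise of constant magnitude. Their unperturbed game may even be close to zero-sum. However, both reductions plant a hard general-sum game and show that it survives the noise. If the unperturbed game is exactly zero-sum, then it is easy, and $A+B$ consists of noise alone.

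In this paper, we prove that the noise itself can create the hardness. To our knowledge, these are the first smoothed hardness results for NE in which every unperturbed game is solvable in polynomial time. Theorem \ref{thm:rel} treats independent relative errors of any sufficiently small magnitude $\sigma$, from a constant down to exponentially small. It rules out accuracy $\sigma/\mathrm{poly}(n)$, so the linear dependence on $\|A+B\|_{\max}$ in \cite{phg} cannot be improved to a higher power even for random errors. It also yields hardness under independent symmetric additive noise, either on the nonzero payoffs of a bimatrix game or on all payoffs of a game with one chance move. Theorem \ref{thm:add} treats additive Gaussian noise of magnitude at most $n^{-4}$ on all payoffs of a bimatrix game, with any positive correlation between the players.

Both proofs use the fact that an option chosen for its high noisy payoff has biased noise, known as the optimizer's curse \cite{sw}. The first builds on Mehta's method of evaluating a circuit by a linear program \cite{mehta}. There, the feedback is supplied by a designed non-zero-sum term. Our main gadget produces it from the noise. The second proof uses a self-reinforcement effect that is familiar from the statistical physics of games with correlated payoffs \cite{gf}, together with the recent hardness of quadratic min-max problems \cite{apsy,bcch}.

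\subsection{Notation}
Vectors are set in bold, $\vec e_k$ is a unit vector, and $\Delta_n$ is the probability simplex in $\mathbb R^n$. The entries of $A$ are $a_{i,j}$, and $\|A\|_{\max}=\max_{i,j}|a_{i,j}|$. We use $\|\cdot\|$ for the Euclidean and spectral norms, and write $x=y\pm z$ for $|x-y|\le z$. The concentration inequalities that we use can be found in \cite{ver}. Symbols introduced in Sections \ref{sec:rel} and \ref{sec:add} are local to those sections.

\subsection{Outline of the paper}
Section \ref{sec:prelim} defines the noise models and the problems that we reduce from. Section \ref{sec:rel} proves hardness under relative noise, and Section \ref{sec:add} proves hardness under correlated additive noise. Two auxiliary reductions are given in Appendix \ref{sec:aux}.

\section{Preliminaries}\label{sec:prelim}
In a bimatrix game $(m,n,A,B)$, player 1 chooses $\vec p\in\Delta_m$ and player 2 chooses $\vec q\in\Delta_n$. They receive $\vec p^\T A\vec q$ and $\vec p^\T B\vec q$, respectively.

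\begin{definition}[Well-supported equilibrium]
The pair $(\vec p,\vec q)$ is an $\eps$-WSNE if $(A\vec q)_i\ge\max_k(A\vec q)_k-\eps$ whenever $p_i>0$, and $(B^\T\vec p)_j\ge\max_k(B^\T\vec p)_k-\eps$ whenever $q_j>0$. An NE is a $0$-WSNE.
\end{definition}

\subsection{Perturbed Zero-Sum Games}
Let $(m,n,Z,-Z)$ be a zero-sum game and let $\sigma>0$.

\begin{definition}[Relative perturbation]
For a distribution $\X$, set
\[a_{i,j}=z_{i,j}(1+\sigma\zeta_{i,j}),\qquad b_{i,j}=-z_{i,j}(1+\sigma\zeta'_{i,j}),\]
where all $\zeta_{i,j}$ and $\zeta'_{i,j}$ are independent samples from $\X$.
\end{definition}

\begin{definition}[Additive perturbation with correlation $\rho$]
Set $A=Z+\sigma G$ and $B=-Z+\sigma G'$, where the pairs $(g_{i,j},g'_{i,j})$ are independent standard bivariate normal vectors with correlation $\rho$.
\end{definition}

Relative and additive perturbations go back to \cite{st}, and correlated payoffs of this form were studied in \cite{rs}. In both models, an accuracy comparable to the noise is easy to reach.

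\begin{lemma}[\cite{phg}]\label{lem:phg}
A saddle point of the zero-sum game with matrix $(A-B)/2$ is an $\|A+B\|_{\max}$-WSNE of $(m,n,A,B)$.
\end{lemma}

Sometimes relative noise is harmless. If the nonzero cells of $Z$ form a forest on the rows and columns, and the noise preserves signs, then $AD_1+D_2B=0$ for some positive diagonal matrices $D_1,D_2$. The rescaling of \cite{phg} then gives an exact NE. Hardness must therefore come from the noise accumulated around cycles.

Our reductions construct $Z$ so that, with high probability, every $\eps$-WSNE of the perturbed game reveals a solution of a PPAD-hard instance. This proves hardness under randomized reductions whenever the noise can be sampled efficiently. Finite precision suffices, since an NE of a game whose payoffs were rounded by at most $\eps/2$ is an $\eps$-WSNE of the unrounded game.

\subsection{Two PPAD-Hard Problems}
\begin{definition}[\textsc{Pure-Circuit} \cite{dfhm}]
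An instance consists of nodes and gates, with each node the output of exactly one gate. A solution labels the nodes by $0$, $1$ or $\bot$ as follows. A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.
\end{definition}

Finding a solution is PPAD-complete \cite{dfhm}. We use the following variant.

\begin{definition}[Threshold network]\label{def:net}
A threshold network is a directed graph with in-degrees and out-degrees at most two, in which each arc has a level $j\in\{2,4\}$. Its vertices are called gates. For $R>1$, a vector $\vec x\ge0$ is an $R$-solution if, for every gate $w$:
\begin{enumerate}
\item[(i)] $x_w=0$ if some arc $(w',w)$, of level $j$, has $x_{w'}\ge R^{1-j}$;
\item[(ii)] $x_w\ge1/R$ if every arc $(w',w)$, of level $j$, has $x_{w'}\le R^{-1-j}$.
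\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:net}
From a \textsc{Pure-Circuit} instance with $N$ nodes, one can compute a threshold network with $O(N)$ gates that include these nodes. For every $R>1$ and every $R$-solution, the instance is solved by the labels $0$ for $x_w=0$, $1$ for $x_w\ge1/R$, and $\bot$ otherwise.
\end{lemma}

For the second problem, let $X$ and $Y$ be products of simplices, whose factors we call blocks. A point $(\vec x,\vec y)\in X\times Y$ is a \emph{$\kappa$-solution} of a polynomial $\psi$ if two conditions hold. Whenever $x_i>0$, the derivative $\partial\psi/\partial x_i$ is within $\kappa$ of the largest in its block. Whenever $y_j>0$, the derivative $\partial\psi/\partial y_j$ is within $\kappa$ of the smallest in its block. The next lemma follows from \cite{apsy,bcch}.

\begin{lemma}\label{lem:minmax}
Let $k$ be given in unary, let $X$ and $Y$ have at most $k$ coordinates each, and let $M$ be rational with $\|M\|_{\max}\le k$. Let $\vec x^\circ$ and $\vec y^\circ$ be the restrictions to a given set of marked blocks. It is PPAD-hard to find a $1/k$-solution of
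\[\psi(\vec x,\vec y)=\vec x^\T M\vec y+\tfrac12\|\vec x^\circ\|^2-\tfrac12\|\vec y^\circ\|^2.\]
\end{lemma}

\section{Hardness Under Independent Relative Noise}\label{sec:rel}

\begin{theorem}\label{thm:rel}
Let $\X$ be a distribution on $[-1,1]$ that is not a point mass. There are constants $\sigma_0,c>0$ with the following property. Given a \textsc{Pure-Circuit} instance with $N$ nodes and a rational $\sigma\in(0,\sigma_0]$ in binary, one can compute in polynomial time a matrix $Z\in\{0,\pm1,\pm2\}^{m\times n}$ such that:
\begin{enumerate}
\item $m,n=O(N\log(N/\sigma))$, and each row and column has at most five nonzero entries;
\item with probability at least $1-1/N$, every $\sigma n^{-c}$-WSNE of the relative perturbation of $Z$ yields a solution of the instance in polynomial time.
\end{enumerate}
The same holds for the standard normal distribution if $\sigma\le\sigma_0/N$.
\end{theorem}

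For bounded $\X$, Lemma \ref{lem:phg} gives a $4\sigma$-WSNE of these games. On the other hand, taking $\sigma$ to be a small enough inverse polynomial in $N$ shows that accuracy $\sigma^{1+\theta}$ is hard for every fixed $\theta>0$.

We start from the network of Lemma \ref{lem:net}. After adding isolated gates, we may assume that its number of gates, again denoted by $N$, is a power of two that exceeds a large constant. Put $\bar\sigma=\sigma$ for bounded $\X$. In the normal case put $\bar\sigma=\sigma\ln(N/\sigma)$, where we may assume $\sigma\le1/N$. We work on the event that
\begin{equation}\label{eq:bound}
|\sigma\zeta_{i,j}|,\ |\sigma\zeta'_{i,j}|\le\bar\sigma\quad\text{whenever }z_{i,j}\ne0.
\end{equation}
By decreasing $\sigma_0$, we can make $\bar\sigma$ and $\bar\sigma^2/\sigma$ smaller than any given constant. In particular, $\bar\sigma\le1/100$.

\subsection{Games as Systems of Rules}
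We call the columns of $-Z$ \emph{nodes} and its rows \emph{rules}. The rule $k\leftarrow\sum_{k'}c_{k'}k'$ is the row $\vec e_k-\sum_{k'}c_{k'}\vec e_{k'}$, except that $k\leftarrow k'/2$ stands for $2\vec e_k-\vec e_{k'}$. Node $k$ \emph{owns} the rule. An input $k'$ \emph{feeds} it if $c_{k'}>0$ and \emph{inhibits} it if $c_{k'}<0$.

For a rule $i$ with owner $o$ and input $k$, define
\[\alpha_{i,k}=-a_{i,k}/a_{i,o},\qquad\beta_{i,k}=-b_{i,k}/b_{i,o},\qquad\lambda_i=-1/a_{i,o}.\]
We call $\alpha_{i,k}$ the \emph{forward gain} and $\beta_{i,k}$ the \emph{backward gain}. Each is within a factor $e^{3\bar\sigma}$ of the coefficient $c_k$. Also $0<\lambda_i\le1.1$, and $\lambda_i=1\pm2\bar\sigma$ except for halving rules.

Let $\eps=\sigma n^{-c}$ and fix an $\eps$-WSNE $(\vec p,\vec q)$. Put
\[u=\min_i(-A\vec q)_i,\qquad v_k=(B^\T\vec p)_k,\qquad v=\max_kv_k,\]
and let $\delta=|u|+\eps$ and $v_+=\max\{v,0\}$. Rule $i$ is \emph{used} if $p_i>0$, and node $k$ is \emph{positive} if $q_k>0$. The condition for player 1 says that
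\begin{equation}\label{eq:row}
\begin{aligned}
q_o&\ge\lambda_iu+\textstyle\sum_k\alpha_{i,k}q_k&&\text{for every rule }i,\\
q_o&\le\lambda_i(u+\eps)+\textstyle\sum_k\alpha_{i,k}q_k&&\text{if }i\text{ is used}.
\end{aligned}
\end{equation}
Let $f_i=b_{i,o}p_i\ge0$. The \emph{price} $\pi_k$ is the sum of $f_i$ over the rules owned by $k$. The condition for player 2 says that
\begin{equation}\label{eq:col}
\pi_k=v_k+\textstyle\sum_i\beta_{i,k}f_i,\qquad v_k\le v,\qquad v_k\ge v-\eps\ \text{ if }q_k>0,
\end{equation}
where the sum is over the rules that have $k$ as an input. We call $k$ \emph{tight} if $\pi_k>0$, that is, if it owns a used rule. We will repeatedly use the following consequence of \eqref{eq:col}.
\begin{quote}
(T)\quad If $v>\eps$, every positive node that inhibits no used rule is tight.
\end{quote}

\subsection{A Simple Example: Two Parallel Rules}
This example is only for intuition, and we ignore $u$, $v$ and $\eps$ in it. If all positive nodes are tight, then $\vec q$ evaluates the rules. By \eqref{eq:col}, prices travel against the direction of computation, and an inhibiting node may cease to be tight if they grow too large. To evaluate a circuit with cycles, we therefore want large forward gains and small backward gains. In a zero-sum game the two gains are equal.

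Now let $k$ own two copies of the rule $k\leftarrow k'$. Then $q_k=\max\{\alpha_1,\alpha_2\}q_{k'}$, and only a rule with the larger forward gain is used. The logarithm of this gain has positive mean. The backward gain of the same rule comes from the other player's noise, so, apart from ties, its logarithm has mean zero. We chain many such stages and subtract the input from the output. Most of the backward gain cancels, while the bias in the forward gain remains.

\subsection{The Construction}
\paragraph{Parameters.} We do not optimize constants. Put $\eta=2^{-1200}$. Let $S_1,S_2$ be independent, each a sum of $L$ independent differences of two independent samples from $\X$. By the central limit theorem, we can fix $L\ge2$ with $\Pr[|S_1-S_2|\le1]\le\eta$. Fix a rational $\mu>0$ with $\E\max\{S_1,S_2\}=(1\pm\eta)\mu$. Next fix large integers $\ell_0$ and $K$. The lower bound on $N$ and the constant $\sigma_0$ are chosen last.

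Let $\ell=\ell_0\log_2N$ and $\tau=\sigma\mu\ell$. Compute powers of two $\Gamma$, $U$ and $H_0$ that exceed
\[e^\tau-1,\qquad e^{25+3\eta\tau},\qquad N^2/\sigma,\]
respectively, by a factor between $1$ and $4$. Put $R=U^5$, $H=R^6H_0$ and $C=N^2$. For large $N$ and small $\sigma_0$ we have
\begin{equation}\label{eq:small}
\sigma\le\Gamma\le\sigma N,\qquad R^6\le N,\qquad e^{3\bar\sigma(L\ell+1)}\le\sqrt N,\qquad4L\ell\le\sqrt N.
\end{equation}
Since $\Gamma\ge\tau e^{\tau/2}$ and $R^6\le(4e^{25})^{30}e^{90\eta\tau}$, the choice of $\eta$ gives
\begin{equation}\label{eq:iso}
e^{4\eta\tau}-1\le4\eta\tau e^{4\eta\tau}\le\Gamma/R^6.
\end{equation}

\paragraph{Gadgets.} A \emph{wire} of gain $M=2^d$ is a path of $|d|$ rules. These are doubling rules $k\leftarrow2k'$ if $d>0$ and halving rules $k\leftarrow k'/2$ if $d<0$. If $d=0$, we use one copy rule $k\leftarrow k'$. A \emph{source} of level $M$ is a node with the rule $k\leftarrow0$, followed by a wire of gain $M$ whose last node is the output. A \emph{load} of level $M$ on a node is a wire of gain $M$ that starts there and whose last node is an input of no rule.

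A \emph{selector} has \emph{junctions} $s_0,\dots,s_\ell$ and an output $t$. Its stage $h$ consists of two internally disjoint \emph{branches} from $s_{h-1}$ to $s_h$, each a path of $L$ copy rules. Thus $s_h$ owns two rules for $h\ge1$. The output owns the \emph{bridge} rule $t\leftarrow s_\ell-s_0$. The nodes other than $s_0$ and $t$ are called \emph{inner} nodes.

\paragraph{The game.} Each gate $w$ becomes a node. For each arc $e=(w',w)$ of level $j$, we create:
\begin{enumerate}
\item a source of level $H_0$, with output $\bar e$;
\item a selector, with the additional rule $s_0\leftarrow w'+\bar e$;
\item a wire of gain $R^j/\Gamma$, called the \emph{amplifier}, from $t$ to a new node $r_e$;
\item a load of level $C$ on $s_0$, and a load of level $RC$ on $r_e$.
\end{enumerate}
For each gate $w$, we create a source of level $H$ with output $\bar w$, and the rule
\[w\leftarrow\bar w-\textstyle\sum_{e=(w',w)}r_e.\]
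Only the nodes $s_0$ and $r_e$ inhibit a rule. By \eqref{eq:small}, each wire has at most $4\log_2(N/\sigma)$ rules, and part 1 of the theorem follows by inspection. Note also that $n\ge N$ and $n\ge\bar\sigma/\sigma$.

\subsection{Properties of the Gadgets}
The \emph{pull} of a wire is the term that its first rule contributes to \eqref{eq:col} at its first node. For a gain $M$, write $M_+=\max\{M,1\}$.

\begin{lemma}\label{lem:wire}
Assume \eqref{eq:bound}, and consider a wire of gain $M$ from $k$ to $k'$ in the game.
\begin{enumerate}
\item[(a)] Its pull is at most $\frac U2(M\pi_{k'}+M_+v_+)$. For a load, this is at most $UMv_+$.
\item[(b)] If $u\ge0$, then $q_{k'}\ge Mq_k/U$. If all its positive nodes after $k$ are tight, then $q_{k'}\le U(Mq_k+M_+\delta)$.
\item[(c)] If it is a load, $v\ge2\eps$, and $u>0$ or $q_k>2|u|$, then its pull is at least $Mv/U$.
\item[(d)] If it is the wire of a source, $v\ge2\eps$ and $u\ge\eps$, then $Mu/U\le q_{k'}\le UMu$.
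\end{enumerate}
Parts (a) and (b) also apply to any segment of a wire.
\end{lemma}
\begin{proof}
In both noise cases, $\bar\sigma\ln(N/\sigma)\le1+\sigma\ln N$. Hence the product of the forward gains, and that of the backward gains, is within a factor
\[e^{12\bar\sigma\log_2(N/\sigma)}\le e^{18+18\sigma\ln N}\le U/1000\]
of $M$, provided that $\ell_0$ is large. Doubling rules have gains at least $1.9$, and halving rules have gains at most $0.52$. So the partial products from either end sum to at most $3M_+U/1000$. Iterating \eqref{eq:col} gives (a), since the last node of a load has price at most $v$. Iterating \eqref{eq:row} gives (b). Here the step $q_o\le\alpha_{i,k}q_k+1.1\delta$ holds trivially if $q_o=0$.

In (c), all nodes after $k$ are positive by \eqref{eq:row}. Their terms $v_k$ in \eqref{eq:col} are thus at least $v/2$, and the last one alone gives the bound. In (d), all nodes are positive, and tight by (T). The first has probability between $0.9u$ and $2.2u$, and the same iteration gives the claim. \qed
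\end{proof}

Now consider a selector with bridge rule $i_*$. A \emph{route} is a choice of one branch in each stage. Its forward gain is the product of the forward gains of its rules, multiplied by $\alpha_{i_*,s_\ell}/|\alpha_{i_*,s_0}|$. Its backward gain is defined in the same way from $\beta$. Let $F$ be the largest forward gain of a route.

The \emph{score} of a copy rule $k\leftarrow k'$ in row $i$ is $\zeta_{i,k'}-\zeta_{i,k}$, and the score of a branch is the sum over its rules. A branch is \emph{admissible} if its score is at least that of the other branch of its stage minus one.

\begin{lemma}\label{lem:prob}
With probability at least $1-1/N$, \eqref{eq:bound} holds and every selector has the following two properties. First, $\ln F=(1\pm3\eta)\tau$. Second, every route of admissible branches has backward gain in $[e^{-4\eta\tau},e^{4\eta\tau}]$.
\end{lemma}
\begin{proof}
Condition \eqref{eq:bound} can fail only in the normal case, with probability at most $20n\,e^{-\ln^2(N/\sigma)/2}\le1/(2N)$. Suppose that it holds, and use $|\ln(1+x)-x|\le x^2$. The logarithm of the forward gain of a route is then $\sigma$ times the sum of its scores and of $\zeta_{i_*,s_\ell}-\zeta_{i_*,s_0}$, up to an error $2(L\ell+1)\bar\sigma^2\le\eta\tau$. The same holds for backward gains, with scores computed from $\zeta'$.

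We estimate these sums without conditioning on \eqref{eq:bound}. The larger score in a stage has mean $(1\pm\eta)\mu$. Next, consider the largest $\zeta'$-score of an admissible branch. Admissibility depends only on $\zeta$. So the conditional mean is zero if one branch is admissible, and $\E\max\{S_1,S_2\}$ if both are. The latter has probability at most $\eta$, so the mean lies in $[0,2\eta\mu]$. Likewise, the smallest $\zeta'$-score of an admissible branch has mean in $[-2\eta\mu,0]$.

The stages and the bridge are independent, and all these variables are sub-Gaussian with a parameter depending only on $L$. By Hoeffding's inequality, each of the three sums is within $\eta\mu\ell$ of its mean, except with probability $e^{-\Omega(\ell)}\le N^{-3}$. There are at most $2N$ selectors, so a union bound finishes the proof. \qed
\end{proof}

From now on we assume this event. Since $e^x-1$ lies between $\frac12e^x\min\{x,1\}$ and $e^x\min\{x,1\}$ for $x>0$, it implies
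\[\Gamma/U\le|\alpha_{i_*,s_0}|(F-1)\le U\Gamma.\]
By \eqref{eq:small}, any product of gains along a path in a selector lies in $[1/\sqrt N,\sqrt N]$. Iterating the first line of \eqref{eq:row} along the best route gives
\begin{equation}\label{eq:lower}
q_{s_h}\ge q_{s_0}/\sqrt N-N\max\{-u,0\},\qquad q_t\ge\Gamma q_{s_0}/U\ \text{ if }u\ge0.
\end{equation}
If $v>\eps$, then by (T) each inner node $o$ owns a rule with $q_o\le\alpha_{i,k}q_k+1.1\delta$, and $t$ is tight or has $q_t=0$. Following these rules backward gives
\begin{equation}\label{eq:upper}
q_t\le U\Gamma q_{s_0}+N\delta,\qquad q_k\le\sqrt Nq_{s_0}+N\delta\ \text{ for inner }k.
\end{equation}

For the prices, let $\Phi$ be the contribution to \eqref{eq:col} at $s_0$ of the bridge and of the two branches leaving $s_0$. The price of each later junction is split between its two rules in some proportions, chosen arbitrarily if the price is zero. Substituting \eqref{eq:col} backward from $s_\ell$ gives
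\begin{equation}\label{eq:phi}
\Phi=|\beta_{i_*,s_0}|(F'-1)\pi_t+\sum_{k\text{ inner}}\omega_kv_k,\qquad0\le\omega_k\le\sqrt N,
\end{equation}
where $F'$ is the average of the backward gains of the routes under these proportions. By \eqref{eq:small}, the sum is at most $Nv_+$, and
\[|F'-1|\le e^{3\bar\sigma(L\ell+1)}-1\le\bar\sigma N.\]
The same substitution bounds the price of each inner node by $\sqrt N\pi_t+Nv_+$.

\subsection{Analysis of the Equilibria}
Write $x\lesssim y$ if $x\le n^{O(1)}y$, with an exponent that does not depend on $c$.

\begin{lemma}\label{lem:v}
If $c$ is large, then $v\ge2\eps$.
\end{lemma}
\begin{proof}
We bound the prices by \eqref{eq:col} and Lemma \ref{lem:wire}(a), noting that inhibition only lowers a price. The nodes of a load after its first node, and the nodes $r_e$, have prices $\lesssim v_+$. Amplifiers have gain at most $N/\sigma$. So their nodes, including $t$, have prices $\lesssim v_+/\sigma$, and so do the inner nodes. By \eqref{eq:phi},
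\[\Phi\le1.1\bar\sigma N\pi_t+Nv_+\lesssim v_+.\]
Hence the nodes $s_0$, and then the gates, have prices $\lesssim v_+$. Finally, source nodes have prices $\lesssim v_+/\sigma$. The prices sum to $\sum_if_i\ge0.99$, so $\sigma\lesssim v_+$. \qed
\end{proof}

Thus (T) and \eqref{eq:upper} are available. The next lemma is the central step. It says that a selector carrying enough probability passes almost no price back to its input. Put $\Theta=K(\bar\sigma|u|+\eps)/\sigma$, and note that $\Theta>K|u|$.

\begin{lemma}\label{lem:isolate}
If $q_{s_h}\ge\Theta$ for all junctions of a selector, then $0<\pi_{s_0}\le2UCv$.
\end{lemma}
\begin{proof}
Since $K$ is large compared with $L$, all inner nodes are positive by \eqref{eq:row}, and hence tight. Fix a stage $h$ and put $y=q_{s_{h-1}}$. A copy rule of score $s$ has forward gain $1+\sigma s+O(\bar\sigma^2)$. Apply both lines of \eqref{eq:row} along a branch of score $S$. The lower bound that its last rule imposes on $q_{s_h}$ equals
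\[y+Lu+\sigma Sy+O(\bar\sigma^2y+\bar\sigma|u|+\eps),\]
with a constant depending only on $L$. As $y\ge\Theta$, the error term and $1.1\eps$ are each at most $\sigma y/3$, for large $K$ and small $\bar\sigma^2/\sigma$. If this last rule is used, its bound is within $1.1\eps$ of $q_{s_h}$, and $q_{s_h}$ is at least the bound from the other branch. So the branch is admissible.

The prices of $s_1,\dots,s_\ell$ are positive, so $F'$ averages only over routes of admissible branches. Lemma \ref{lem:prob} and \eqref{eq:iso} give $|F'-1|\le\Gamma/R^6$. Let $M\le R^4/\Gamma$ be the gain of the amplifier. Lemma \ref{lem:wire}(a) gives $\pi_{r_e}\le2URCv$, and then $\pi_t\le2U^2MRCv+Uv$. The sum in \eqref{eq:phi} lies in $[0,Nv]$, because the inner nodes are positive. Therefore
\[|\Phi|\le1.1\,(2U^2Cv/R+Nv)+Nv\le Cv/U^2.\]
By Lemma \ref{lem:wire}(a) and (c), the load on $s_0$ has pull between $Cv/U$ and $UCv$. The claim follows from \eqref{eq:col} at the positive node $s_0$. \qed
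\end{proof}

\begin{lemma}\label{lem:u}
If $c$ is large, then $u\ge\eps$.
\end{lemma}
\begin{proof}
We first show that $q_k\lesssim\delta/\sigma$ for every node $k$. For source nodes and gates, this follows from (T), \eqref{eq:row} and Lemma \ref{lem:wire}(b). Next consider a node $s_0$. If $q_{s_0}<\sqrt N(\Theta+N|u|)$, the bound holds. Otherwise $s_0$ is tight by \eqref{eq:lower} and Lemma \ref{lem:isolate}, and its rule gives the bound. By \eqref{eq:upper}, the bound holds for inner nodes, and moreover $q_t\lesssim\delta$. It therefore holds in the amplifier before $r_e$, and also at $r_e$ if that node is tight. If $r_e$ is positive but not tight, then the rule of its gate $w$ is used, which gives $0.9q_{r_e}\le1.1(\delta+q_{\bar w})$. The loads are covered by Lemma \ref{lem:wire}(b).

Summing over the nodes gives $\sigma\lesssim|u|+\eps$. For large $c$, it follows that
\[|u|\ge16K(\bar\sigma/\sigma)\eps.\]
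It remains to exclude $u<0$. In that case, the second line of \eqref{eq:row} shows that every used rule is fed by a positive node. By (T), all source nodes and gates have probability zero, so no gate and no node $s_0$ is tight.

Suppose that some $s_0$ is positive. By (T), its bridge is used. A used copy rule $k\leftarrow k'$ and the used bridge give, respectively,
\[q_k\le(1+4\bar\sigma)q_{k'}-0.8|u|,\qquad q_{s_0}\le(1+4\bar\sigma)q_{s_\ell}-0.8|u|.\]
Put $Y=|u|/(8\bar\sigma)$. By the first inequality and (T), $q_{s_h}\le Y$ implies $q_{s_\ell}\le q_{s_h}$. So if any junction has probability at most $Y$, the second inequality gives $q_{s_0}<q_{s_\ell}\le Y$. This in turn implies $q_{s_\ell}\le q_{s_0}$, which is impossible. Hence all junctions have probability above $Y$. Our bound on $|u|$ gives $Y\ge\Theta$ once $\bar\sigma^2/\sigma\le1/(16K)$. By Lemma \ref{lem:isolate}, $s_0$ is tight, a contradiction.

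Thus every $s_0$ has probability zero. By (T), so do the remaining nodes of the selectors, amplifiers and loads. This contradicts $\vec q\in\Delta_n$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:rel}]
We now have $v\ge2\eps$, $u\ge\eps$ and $\delta\le2u$. Lemma \ref{lem:wire}(d) gives $q_{s_0}\ge0.9H_0u/U$ in every selector. Since $\Theta\le2Ku/\sigma$, \eqref{eq:lower} shows that Lemma \ref{lem:isolate} applies to every selector. So every $s_0$ is tight. Each gate feeds at most two rules, and hence has price at most $5UCv$. Each $r_e$ is positive by \eqref{eq:row}, and Lemma \ref{lem:wire}(c) gives
\[\pi_{r_e}\ge RCv/U-5.5UCv>0.\]
Therefore every positive node is tight.

Put $x_w=q_w/(Hu)$, and fix an arc $e=(w',w)$ of level $j$. The rule of $s_0$ gives
\[0.9q_{w'}\le q_{s_0}\le2q_{w'}+2UH_0u.\]
From $q_{s_0}\ge0.9H_0u/U$ we get $N\delta\le\Gamma q_{s_0}$ and $\delta\le q_{s_0}$. So \eqref{eq:lower}, \eqref{eq:upper} and Lemma \ref{lem:wire}(b) give $R^jq_{s_0}/U^2\le q_{r_e}\le U^3R^jq_{s_0}$. Together,
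\begin{equation}\label{eq:arc}
\frac{0.9R^jx_{w'}}{U^2}\le\frac{q_{r_e}}{Hu}\le2U^3R^jx_{w'}+2U^4R^{j-6}.
\end{equation}

We check Definition \ref{def:net}, using $1/U\le q_{\bar w}/(Hu)\le U$. Suppose that $x_{w'}\ge R^{1-j}$ for some arc into $w$. Then $q_{r_e}\ge0.9U^3Hu$, so the upper bound in \eqref{eq:row} for the rule of $w$ is negative. That rule is not used, and hence $x_w=0$. Suppose instead that $x_{w'}\le R^{-1-j}$ for all arcs into $w$. Then \eqref{eq:arc} gives $q_{r_e}\le3Hu/U^2$ for each of them, and
\[x_w\ge0.9/U-6.6/U^2\ge1/R.\]
So $\vec x$ is an $R$-solution, and Lemma \ref{lem:net} gives a solution of the instance. To find it from $\vec q$ alone, try each of the $O(N)$ possible positions of the threshold $Hu/R$ among the numbers $q_w$. \qed
\end{proof}

\subsection{Consequences for Independent Additive Noise}
\begin{corollary}\label{cor:additive}
Let $\X$ and $\sigma$ be as in Theorem \ref{thm:rel}, with $\X$ symmetric about zero.
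\begin{enumerate}
\item[(a)] Theorem \ref{thm:rel} also holds if an independent sample of $\sigma\X$ is added to each nonzero payoff of each player.
\item[(b)] One can compute in polynomial time a zero-sum game in extensive form, consisting of two simultaneous moves and then a chance move, with the following property. Add an independent sample of $\sigma\X$ to every payoff of each player. With probability at least $1-2/N$, every NE yields a solution of the instance.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), write $z+\sigma\zeta=z(1+\sigma\zeta/z)$. If $z=\pm1$, then $\zeta/z$ has distribution $\X$. Entries $\pm2$ occur only in wires, where we used nothing but \eqref{eq:bound}.

For (b), we average the noise by duplication, as in \cite{bbhr}. The players choose $i$ and $j$. Chance then picks uniformly among $J$ leaves with payoffs $(z_{i,j},-z_{i,j})$, where $J=1$ if $z_{i,j}\ne0$ and $J=\lceil n^{2c+2}\rceil$ otherwise. By Hoeffding's inequality, the average noise in every zero cell is at most $\sigma n^{-c}/2$ in absolute value, except with probability $4mn\,e^{-n^2/8}\le1/N$. Every NE is then a $\sigma n^{-c}$-WSNE of the game in (a). \qed
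\end{proof}

\section{Hardness Under Correlated Additive Noise}\label{sec:add}
So far we have relied on cells that receive little or no noise. We now add noise of the same magnitude to every cell of a bimatrix game.

\begin{theorem}\label{thm:add}
Given a \textsc{Pure-Circuit} instance with $N$ nodes and a rational $\rho\in(0,1]$, one can compute $m,n\le(N/\rho)^{O(1)}$ and, for any rational $\sigma\in(0,n^{-4}]$, a matrix $Z\in[-2,2]^{m\times n}$ with the following property. With probability at least $1-1/n$, every $(\sigma/n)$-WSNE of the additive perturbation of $Z$ with correlation $\rho$ yields a solution of the instance. All computations take time polynomial in $1/\rho$ and the input length.
\end{theorem}

The idea is to offer each player many choices between two actions that differ only in their noise. Player 2 picks the columns whose noise is favorable against $\vec p$. Since $\rho>0$, these columns also tend to reward the rows that $\vec p$ plays most. This creates the term $\frac12\|\vec x^\circ\|^2$ of Lemma \ref{lem:minmax}, and the choices of player 1 create the term in $\vec y^\circ$.

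\subsection{The Construction}
Reduce the instance to the problem of Lemma \ref{lem:minmax}. By adding blocks with a single coordinate and increasing $k$, we may assume that $X$ and $Y$ have equally many marked blocks and equally many unmarked blocks. For a large absolute constant $C_0$, put
\[\gamma=\lceil C_0k/\rho\rceil^{-2},\qquad K=\gamma^{-12}.\]
The rows are the coordinates of $X$, together with an \emph{anchor} block of one action and $K$ \emph{probe} blocks of two actions each. The columns are formed from $Y$ in the same way. Thus $2K\le m,n\le3K$. We pair each row block with a column block of the same type.

Each pair $I$ has a target mass $\theta_I$. It is $\gamma^2$ for the anchor, $\gamma^3$ for marked blocks, and $\nu$ for all other blocks, where $\nu$ is chosen so that $\sum_I\theta_I=1$. Then $\nu K=1-O(\gamma^2)$ and $1/n\le\nu\le1/K$. Let $\theta(i)$ be the target mass of the block containing action $i$.

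Let $Z=Z^0+Z^1$. The matrix $Z^0$ is a weighted version of the matching pennies gadget of \cite{dgp,cdt}. Its entry is $\nu/\theta_I$ if the row and the column both belong to pair $I$, and zero otherwise. Choose a rational $\tilde\rho=\rho/\sqrt\pi\pm\gamma$, so that $\rho/2\le\tilde\rho\le1$. For coordinates $i$ of $X$ and $j$ of $Y$, put
\[z^1_{i,j}=\frac{\sigma\tilde\rho\gamma^4}{\theta(i)\theta(j)}\,M_{i,j}.\]
All other entries of $Z^1$ are zero. We have $\|Z^1\|_{\max}\le\sigma kn^2\le1$.

\subsection{Analysis of the Equilibria}
We work on the event $\|G\|_{\max},\|G'\|_{\max}\le\ln n$, which fails with probability at most $1/(2n)$. Fix a $(\sigma/n)$-WSNE $(\vec p,\vec q)$. Let $\bar p_I$ and $\bar q_I$ be the masses of the two blocks of pair $I$, divided by $\theta_I$.

\begin{lemma}\label{lem:mass}
For every pair $I$, we have $\bar p_I=1\pm\gamma^4$ and $\bar q_I=1\pm\gamma^4$.
\end{lemma}
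\begin{proof}
A row of $I$ pays $\nu\bar q_I\pm\omega$ and a column of $I$ pays $-\nu\bar p_I\pm\omega$, where $\omega=\sigma(kn^2+\ln n)$. Note that $(2\omega+\sigma/n)/\nu\le6k/n\le\gamma^4$. Hence
\[\bar p_I>0\implies\bar q_I\ge\max_J\bar q_J-\gamma^4,\qquad\bar q_I>0\implies\bar p_I\le\min_J\bar p_J+\gamma^4.\]
Both families have $\theta$-weighted mean one. If $I$ maximizes $\bar p_I$, the first implication gives $\bar q_I>0$. The second then shows that all $\bar p_J$ are within $\gamma^4$ of each other. They are all positive, so the first implication shows the same for the $\bar q_J$. \qed
\end{proof}

Let $\vec x\in X$ and $\vec y\in Y$ be the conditional distributions of $\vec p$ and $\vec q$ within the blocks of the instance.

\begin{lemma}\label{lem:probe}
With probability at least $1-1/n$, the above event holds and every $(\sigma/n)$-WSNE satisfies, for all marked coordinates $i$ and $j$,
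\[(G\vec q)_i=\tilde\rho\gamma x_i+O(\gamma^2\ln n),\qquad({G'}^\T\vec p)_j=\tilde\rho\gamma y_j+O(\gamma^2\ln n).\]
\end{lemma}
\begin{proof}
We prove the first estimate. The second follows by exchanging the players. Let $r^+$ and $r^-$ be the columns of probe $r$, and put $\vec h_r=G'(\vec e_{r^+}-\vec e_{r^-})/\sqrt2$. These are independent standard normal vectors. The two columns agree in $Z$, so the advantage of $r^+$ over $r^-$ for player 2 is $\sqrt2\sigma\,\vec h_r^\T\vec p$.

Let $\mathcal N$ consist of the vectors in $\mathbb R^m$ with anchor coordinate $1$, marked coordinates in $\{0,\gamma^4,2\gamma^4,\dots,\gamma\}$, and all other coordinates zero. Then $|\mathcal N|\le(\gamma^{-3}+1)^k$, and $1\le\|\vec w\|\le1+k\gamma^2$ for $\vec w\in\mathcal N$. Let $r(\vec w)$ be $r^+$ if $\vec h_r^\T\vec w>0$, and $r^-$ otherwise. We have
\[g_{i,r(\vec w)}=\tfrac12(g_{i,r^+}+g_{i,r^-})+\tfrac12(g_{i,r^+}-g_{i,r^-})\operatorname{sign}(\vec h_r^\T\vec w).\]
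The standard normal variables $(g_{i,r^+}-g_{i,r^-})/\sqrt2$ and $\vec h_r^\T\vec w/\|\vec w\|$ have correlation $\rho w_i/\|\vec w\|$. So $g_{i,r(\vec w)}$ has mean $\rho w_i/(\sqrt\pi\|\vec w\|)$, and it is sub-Gaussian with an absolute parameter. Consider the following events.
\begin{enumerate}
\item[(a)] The matrix with columns $\vec h_r$ has norm at most $4\sqrt K$.
\item[(b)] For each $\vec w\in\mathcal N$, at most $3\gamma^2K$ probes have $|\vec h_r^\T\vec w|\le2\gamma^2$.
\item[(c)] For each $\vec w\in\mathcal N$ and marked $i$, $\frac1K\sum_rg_{i,r(\vec w)}=\rho w_i/(\sqrt\pi\|\vec w\|)\pm\gamma^2$.
\end{enumerate}
Event (a) fails with probability $e^{-\Omega(K)}$, by the standard bound for Gaussian matrices. In (b), each probe is counted with probability at most $2\gamma^2$. By Hoeffding's inequality, (b) or (c) fails with probability $O(k|\mathcal N|e^{-\Omega(K\gamma^4)})$. Since $K\gamma^4=\gamma^{-8}$, the total is at most $1/(4n)$. Assume that all three events hold.

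Given the equilibrium, choose $\vec w\in\mathcal N$ with $w_i=\gamma x_i\pm\gamma^4$ for all marked $i$. By Lemma \ref{lem:mass}, each coordinate of $\vec p$ outside the anchor and the marked blocks is at most $2/K$. Their squares therefore sum to at most $2/K$, and
\[\|\vec p/\gamma^2-\vec w\|\le(3+2\sqrt k)\gamma^4\le\gamma^3.\]
By (a), at most $16\gamma^2K$ probes have $|\vec h_r^\T(\vec p/\gamma^2-\vec w)|>\gamma^2$. Take any probe outside this set and the set in (b). Then $\vec h_r^\T\vec p$ has the sign of $\vec h_r^\T\vec w$ and absolute value above $\gamma^4>1/n$. So all the mass of this probe is on $r(\vec w)$.

Each probe has mass $(1+O(\gamma^2))/K$. The exceptional probes and the columns outside the probes have total mass $O(\gamma^2)$. Since $\|G\|_{\max}\le\ln n$,
\[(G\vec q)_i=\frac1K\sum_rg_{i,r(\vec w)}+O(\gamma^2\ln n).\]
The estimate now follows from (c) and $k\gamma\le1$. \qed
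\end{proof}

\begin{proof}[of Theorem \ref{thm:add}]
Let row $i$ be a coordinate of $X$ in pair $I$. By Lemma \ref{lem:mass},
\[(Z^1\vec q)_i=\frac{\sigma\tilde\rho\gamma^4}{\theta_I}\big((M\vec y)_i\pm k^2\gamma^4\big).\]
If $i$ is marked, the factor in front is $\sigma\tilde\rho\gamma$, and Lemma \ref{lem:probe} describes the noise. If $i$ is unmarked, the factor is at least $\sigma\tilde\rho\gamma^{-8}$, and the noise is at most $\sigma\ln n$. In both cases,
\[(A\vec q)_i=\nu\bar q_I+\frac{\sigma\tilde\rho\gamma^4}{\theta_I}\left(\frac{\partial\psi}{\partial x_i}(\vec x,\vec y)+O\Big(\frac{\gamma\ln n}{\rho}\Big)\right).\]
The same formula holds for $(B^\T\vec p)_j$, with $-\nu\bar p_I$ and $-\partial\psi/\partial y_j$. The first term and the factor are constant within a block. The tolerance $\sigma/n$, divided by the factor, is $O(\gamma/\rho)$. Hence $(\vec x,\vec y)$ is an $O(\gamma\ln n/\rho)$-solution of $\psi$. Since $\ln n=O(\gamma^{-1/2})$ and $\sqrt\gamma\le\rho/(C_0k)$, it is a $1/k$-solution for large $C_0$. \qed
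\end{proof}

\section{Conclusion}
We have shown that the tractability of zero-sum games does not survive independent relative errors, or small positively correlated additive errors, unless PPAD has randomized polynomial time algorithms. In both models, solving a nearby zero-sum game as in \cite{phg} gives the best accuracy that can be guaranteed efficiently, up to a factor polynomial in the dimension. We have not settled additive noise on all cells of a bimatrix game when $-1<\rho\le0$. In particular, the independent case $\rho=0$ remains open: the mean computed in Lemma \ref{lem:probe} vanishes there, and Corollary \ref{cor:additive} needs unperturbed zeros or a chance move.

\appendix
\section{Some Auxiliary Reductions}\label{sec:aux}
\begin{proof}[of Lemma \ref{lem:net}]
First replace repeated uses of a node by the leaves of a tree of PURIFY gates rooted at that node. The leaves agree with the root whenever it is $0$ or $1$, so a solution of the new instance restricts to one of the old instance. Each node is now an input at most once.

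For a NOR gate, draw arcs of level $2$ from its inputs to its output. Conditions (i) and (ii) imply the two NOR requirements. For a PURIFY gate with input $a$ and outputs $b,c$, add gates $b',c'$. Draw the arc $(a,c')$ of level $4$, and the arcs $(a,b')$, $(b',b)$, $(c',c)$ of level $2$. If $a$ has label $0$ or $1$, both paths negate it twice. In general, $x_a\le R^{-3}$ gives $b'$ label $1$ and $b$ label $0$, while $x_a\ge R^{-3}$ gives $c'$ label $0$ and $c$ label $1$. So one output always has a label in $\{0,1\}$. \qed
\end{proof}

\begin{theorem}[\cite{apsy,bcch}]\label{thm:cited}
Let $f$ be a polynomial of degree two,with rational coefficients in $[-1,1]$, on a product $X\times Y$ of simplices, and let $1/\kappa$ be given in unary. It is PPAD-hard to find $(\vec x,\vec y)\in X\times Y$ such that, for all $(\vec x',\vec y')\in X\times Y$,
\[\nabla_{\vec x}f(\vec x,\vec y)^\T(\vec x'-\vec x)\le\kappa,\qquad\nabla_{\vec y}f(\vec x,\vec y)^\T(\vec y'-\vec y)\ge-\kappa.\]
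\end{theorem}

\begin{proof}[of Lemma \ref{lem:minmax}]
Let $X$ and $Y$ in Theorem \ref{thm:cited} have at most $d$ coordinates each, and mark all their blocks. After halving $f$ and $\kappa$, write
\[f=\tfrac12\vec x^\T S\vec x-\tfrac12\vec y^\T S'\vec y+h(\vec x,\vec y),\]
where $S,S'$ are symmetric with entries in $[-1,1]$, and $h$ is affine in each argument. The matrix $dI-S$ is diagonally dominant. So $dI-S=\sum_rc_r\vec l_r\vec l_r^\T$, with at most $d^2$ terms, rational $c_r\in[0,2d]$, and each $\vec l_r$ of the form $\vec e_i$ or $\vec e_i\pm\vec e_j$. Write $dI-S'=\sum_rc'_r\vec l'_r{\vec l'_r}^\T$ in the same way.

Let $J=\lceil7d^4/\kappa\rceil$. For each term of the first sum, add to $Y$ an unmarked block with coordinates $y_{r,t}$, where $t$ ranges over the multiples of $1/J$ in $[-2,2]$. For each term of the second sum, add such a block to $X$. Put
\begin{align*}
\psi_0={}&h(\vec x^\circ,\vec y^\circ)+\tfrac d2\big(\|\vec x^\circ\|^2-\|\vec y^\circ\|^2\big)\\
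&+\sum_{r,t}c_ry_{r,t}\big(\tfrac{t^2}2-t\,\vec l_r^\T\vec x^\circ\big)-\sum_{r,t}c'_rx_{r,t}\big(\tfrac{t^2}2-t\,{\vec l'_r}^\T\vec y^\circ\big).
\end{align*}
Consider a $J^{-2}$-solution of $\psi_0$. If $y_{r,t}>0$, comparison with the grid point nearest to $\vec l_r^\T\vec x^\circ$ gives $c_r(t-\vec l_r^\T\vec x^\circ)^2\le(c_r+2)/J^2$. Hence $c_r|t-\vec l_r^\T\vec x^\circ|\le3d/J$. The same holds on the other side. So in each marked coordinate, the derivatives of $\psi_0$ and $f$ differ by at most $3d^3/J$. Thus $(\vec x^\circ,\vec y^\circ)$ is a $7d^3/J$-solution of $f$. Summing over at most $d$ blocks gives the inequalities of Theorem \ref{thm:cited}.

Finally, drop the constant term of $\psi_0$, and multiply each linear term by the sum of the coordinates of one block of the other player. On $X\times Y$, this shifts the derivatives within each block by a common amount, so it does not change the solutions. Dividing by $d$ gives the required form, with $k$ polynomial in $d$ and $J$. \qed
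\end{proof}

\end{document}
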